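# Sparse Reconstruction from Gaussian Measurements: The Phase Transition of Greedy Inverse Scale Space Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy inverse scale space method (GISS) of Moeller and Zhang is known to recover an $s$-sparse vector in $\mathbb R^n$ under an exact recovery condition. For Gaussian matrices this condition requires at least of the order of $s^2$ measurements. We determine how many noiseless Gaussian measurements the method really needs for a fixed vector, up to an additive error $O(s)$. With $L=\log(en/s)$, GISS succeeds above $s(2L-3\log L)+O(s)$ measurements and fails below $s(2L-3\log L)-O(s)$, in both cases with probability at least $1-Ce^{-cs/L}$. The magnitudes of the nonzero entries are arbitrary. Thus the transition of GISS lies within $O(s)$ of the Donoho–Tanner curve of $\ell^1$ minimization. For the accelerated method GISS$^\rho$ with fixed $\rho$ and $n/s\to\infty$, we show that $(2+\varepsilon)\rho^2s\log(n/s)$ Gaussian measurements give exact recovery with $o(s)$ wrong indices, with probability tending to one. The factor $\rho^2$ in this statement cannot be lowered.

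## 1. Introduction

A basic task in compressed sensing is to reconstruct a vector $x\in\mathbb R^n$ with $s$ nonzero entries from data
$$f=Ax,\qquad A\in\mathbb R^{m\times n},\tag{1.1}$$
with $m$ as small as possible. One approach is to solve the convex problem
$$\min_u\|u\|_1\qquad\text{such that }Au=f.\tag{1.2}$$
For Gaussian $A$, the number of measurements this requires is known precisely [7, 1]. A second approach is to build the support greedily, as orthogonal matching pursuit (OMP) does. Greedy methods are often faster, but their guarantees are less precise.

Moeller and Zhang [15] connected the two approaches. They removed the sign constraints from the adaptive inverse scale space method [4], which solves (1.2), and obtained a greedy method that never discards an index. This is GISS, and GISS$^\rho$ is its accelerated version. They proved exact recovery under Tropp's exact recovery condition (ERC). For Gaussian matrices this guarantee applies only when $m\gtrsim s^2$, although GISS followed $\ell^1$ minimization closely in all their experiments.

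Our aim is to explain this observation. Let $x$ be fixed, let $A$ have independent $N(0,1/m)$ entries, and put
$$L=\log(en/s),\qquad\theta=2L-3\log L.\tag{1.3}$$
The main result, Theorem 4.1, gives an absolute constant $C_*$ such that GISS recovers $x$ if $m\ge s(\theta+C_*)$ and fails if $m\le s(\theta-C_*)$. The exceptional probability is at most $Ce^{-cs/L}$. The $\ell^1$ threshold is also $s\theta+O(s)$, so the two thresholds agree in both the leading term and the second order term. Theorem 3.4 gives a less precise but explicit guarantee for every $\rho\ge1$.

Unlike the ERC, our results concern random matrices and one vector at a time. In return they cover runs in which many wrong indices are selected. Every wrong column changes the later course of the algorithm, and controlling this dependence is the main difficulty.

Section 2 reviews earlier results and recalls the algorithm. Section 3 develops a way of counting wrong indices and applies it to GISS$^\rho$. Section 4 proves the phase transition, and Section 5 lists open questions.

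## 2. State of the Art

Throughout, $x$ is a fixed vector with support $S$ of size $s\ge1$, and $f=Ax$. We put $N=n-s$ and $\sigma=\operatorname{sign}(x_S)$. The columns $a_j$ of $A$ are independent with law $\gamma=N(0,\mathrm{Id}/m)$, and $A_J$ is the submatrix with columns in $J$. Unmarked norms are Euclidean or spectral. The letters $c,C$ denote positive absolute constants that may change from line to line. We will often use
$$ne^{-\theta/2}=sL^{3/2}/e.\tag{2.1}$$

### 2.1. Greedy methods

Tropp and Gilbert [20] proved that OMP recovers a fixed vector from $O(s\log n)$ Gaussian measurements. Fletcher and Rangan [8] sharpened this asymptotically to $(2+\varepsilon)s\log(n-s)$. Both proofs show that no wrong index is ever chosen.

Wrong indices are allowed in the restricted isometry analyses of Zhang [22] and of Wang and Shim [21]. These give the order $s\log(n/s)$ uniformly in $x$, but not the constant of $\ell^1$ minimization. See [3] for the constants such arguments yield for other greedy methods. Approximate message passing, a thresholding iteration, does attain the $\ell^1$ threshold, with tuned parameters and in the sense of asymptotic mean square error for $m,s$ proportional to $n$ [6, 2]. We are not aware of a published result locating the threshold of a method that only adds indices to within $O(s)$ of the $\ell^1$ threshold.

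### 2.2. The convex relaxation

For fixed $s/n$ and $n\to\infty$, the phase transition of (1.2) occurs at the Donoho–Tanner curve [7], which can be written [1] as
$$m_{\ell^1}=\min_{\tau\ge0}\big\{s(1+\tau^2)+N\,\mathbb E(|g|-\tau)_+^2\big\},\qquad g\sim N(0,1).$$
For all $s$ and $n$ we have
$$|m_{\ell^1}-s\theta|\le Cs.\tag{2.2}$$
This is clear if $n\le2s$. Otherwise use $\mathbb E(|g|-\tau)_+^2\asymp(1+\tau)^{-3}e^{-\tau^2/2}$ and (2.1). At $\tau^2=\theta$ the second term is at most $Cs$. At $\tau^2=\theta-\Delta$ with $\Delta\ge0$ it is at least $cse^{\Delta/2}\ge s\Delta-Cs$. For $\tau^2>\theta$ the first term exceeds $s\theta$.

### 2.3. The GISS$^\rho$ method

We state Algorithm 7 of [15], with stopping threshold zero, in terms of a path $q(t)\in\mathbb R^m$. The dual variable of [15] is $p(t)=A^Tq(t)$. GISS is the case $\rho=1$.

> **Algorithm 1** (GISS$^\rho$, $\rho\ge1$). Start with $t_0=0$, $q(0)=0$, $I_0=\emptyset$, $r_0=f$. For $k=1,2,\dots$, while $r_{k-1}\ne0$:
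>
> 1. Continue the path by $q(t)=q(t_{k-1})+(t-t_{k-1})r_{k-1}$.
> 2. Let $t_k^*$ be the first $t>t_{k-1}$ with $|p_j(t)|=1$ for some $j\notin I_{k-1}$. Set $t_1=t_1^*$, and $t_k=\rho t_k^*$ for $k\ge2$.
> 3. Set $I_k=\{j:|p_j(t_k)|\ge1\}$.
> 4. Let $u_k$ minimize $\|Au-f\|$ among vectors supported in $I_k$, and set $r_k=f-Au_k$.
>
> Return the last iterate $u_K$.

Since $r_k\perp a_j$ for $j\in I_k$, such a $p_j$ is constant after time $t_k$. Hence $I(t)=\{j:|p_j(t)|\ge1\}$ increases with $t$. We say that its elements are *selected* by time $t$, and write $F(t)=I(t)\setminus S$ for the *wrong* ones. The time $t_k^*$ exists because $\|r_{k-1}\|^2=\langle x,A^Tr_{k-1}\rangle$. Every iteration adds an index, so the algorithm terminates. We also have
$$q(t)\in\operatorname{span}\{a_j:j\in S\cup F(t)\}.\tag{2.3}$$
If $A_{S\cup I_K}$ is injective, then $u_K=x$. For $\rho=1$ we have $\|p(t)\|_\infty\le1$ throughout.

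Proposition 3.1 of [15] states, for matrices with normalized columns, that GISS$^\rho$ recovers $x$ under the ERC of [19] in the form
$$\max_{j\notin S}\|A_S^\dagger a_j\|_1<1/\rho.$$
In our model, given $A_S$, the vector $A_S^\dagger a_j$ has law $N(0,(A_S^TA_S)^{-1}/m)$. Its $\ell^1$ norm is typically at least of order $s/\sqrt m$, so the ERC requires $m\gtrsim\rho^2s^2$. Later support recovery results for GISS$^\rho$ [14] and for the inverse scale space flow [17] rest on incoherence or irrepresentability conditions.

### 2.4. Gaussian tools

We use the following standard facts, together with the usual tail bounds for binomial and $\chi^2$ variables and for spherical caps. Let $G$ be an $a\times b$ matrix with independent $N(0,1)$ entries.

**(G1)** [9] A 1-Lipschitz function of $G$ exceeds its mean by $\beta$ with probability at most $e^{-\beta^2/2}$, and its variance is at most 1. Moreover $\mathbb E\|G\|\le\sqrt a+\sqrt b$, and $\mathbb E\,s_{\min}(G)\ge\sqrt a-\sqrt b$ if $a\ge b$.

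**(G2)** [16] Let $a\ge b$, and let $G=UR$ be the QR decomposition with $R_{ii}>0$. The entries of $R$ above the diagonal are independent $N(0,1)$ variables. For fixed $y\neq0$, the ratio $\|y\|^2/\langle y,(G^TG)^{-1}y\rangle$ has law $\chi^2_{a-b+1}$.

**(G3)** A standard Brownian motion on $[0,v]$ reaches 1 with probability at most $\min(1,\sqrt v)\,e^{-1/(2v)}$. Conditionally on ending at $X$, it reaches 1 with probability $e^{-2(1-X)_+/v}$.

**(G4)** (Gordon [10], in the form of [18, Theorem II.1(i)].) Let $\mathcal Q\subset\mathbb R^b$ be compact, let $\psi$ be continuous, and let $g\in\mathbb R^a$ and $h\in\mathbb R^b$ be independent standard Gaussian vectors. Then
$$\mathbb P\Big(\min_{q\in\mathcal Q}\max_{\|y\|=1}\langle y,Gq\rangle+\psi(y)\le0\Big)\le2\,\mathbb P\Big(\min_{q\in\mathcal Q}\max_{\|y\|=1}\|q\|\langle g,y\rangle+\langle h,q\rangle+\psi(y)\le0\Big).$$

## 3. Analysis of GISS$^\rho$ for Gaussian Matrices

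The argument has two halves. While few indices are wrong, $q(t)$ is short. While $q(t)$ is short, few indices are wrong.

### 3.1. The dual path

**Lemma 3.1.** *Let $0<T\le t_K$.*

*(a) For $t\le T$ we have $\|q(T)-q(t)\|^2\le\|q(T)\|^2-\|q(t)\|^2$.*

*(b) There are mutually orthogonal vectors $d_1,\dots,d_k$ with sum $q(T)$ such that $q([0,T])$ lies in the convex hull of the partial sums $0,\ d_1,\ d_1+d_2,\dots,q(T)$.*

*(c) If $\Lambda=S\cup F(T)$ and the singular values of $A_\Lambda$ lie in $[1-\delta,1+\delta]$, then*
$$\big(1-(2\rho-1)\delta\big)\|q(T)\|\le\rho\sqrt{|\Lambda|}.$$

*Proof.* Let $T\in(t_{k-1},t_k]$ and $\tau_l=\min(t_l,T)$. Put $d_l=\tau_l(r_{l-1}-r_l)$ for $l<k$ and $d_k=Tr_{k-1}$. These vectors are orthogonal, because the $r_l$ are projections of $f$ onto decreasing subspaces. Comparing derivatives gives
$$q(t)=\sum_{l\le k}\min(t/\tau_l,1)\,d_l,\qquad t\le T.$$
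The coefficients lie in $[0,1]$, so $\langle q(t),q(T)-q(t)\rangle\ge0$, which is (a). They are nonincreasing in $l$, so summation by parts gives (b).

For (c), let $J_l=I_l\setminus I_{l-1}$ for $l<k$ and $J_k=\Lambda\setminus I_{k-1}$. Put $\tau_l'=\min(t_l^*,T)\ge\tau_l/\rho$. For $j\in J_l$ we have $|p_j(\tau_l')|\le1$ and
$$p_j(T)=p_j(\tau_l)=p_j(\tau_l')+(1-\tau_l'/\tau_l)\langle a_j,d_l\rangle.$$
By (2.3),
$$(1-\delta)\|q(T)\|\le\|p_\Lambda(T)\|\le\sqrt{|\Lambda|}+(1-1/\rho)\Big(\sum_l\|A_{J_l}^Td_l\|^2\Big)^{1/2}.$$
The last square root is at most $(1+\delta)\|q(T)\|$. Rearranging proves (c). ∎

Define the *swept set*
$$\Gamma=\Big\{a\in\mathbb R^m:\max_{t\le T}\langle a,q(t)\rangle\ge1\Big\}.$$
An index $j$ is selected by time $T$ exactly when $a_j\in\Gamma\cup(-\Gamma)$. We measure $\Gamma$ by a comparison with Brownian motion, as was done for OMP in [8]. In the next lemma the path is regarded as fixed.

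**Lemma 3.2.** *Let $q=q(T)$ and $v=\|q\|^2/m$.*

*(a) We have $\gamma(\Gamma)\le\min(1,\sqrt v)\,e^{-1/(2v)}$.*

*(b) Let $z\in\mathbb R^m$, and suppose that $\alpha=\langle q-z,q\rangle/\|q\|^2$ satisfies $|\alpha|\le1$. Then*
$$\int_\Gamma\exp\Big(\frac{|1-\langle a,z\rangle|}{8v}\Big)d\gamma(a)\le4\sqrt v\,\exp\Big(-\frac1{2v}+\frac{|\alpha|}{8v}+\frac{\|q-z\|^2}{32mv^2}\Big).$$

*Proof.* For $a\sim\gamma$, the partial sums of the $\langle a,d_l\rangle$ are distributed as samples of a Brownian motion on $[0,v]$ ending at $X=\langle a,q\rangle$. By Lemma 3.1(b), one of them is at least 1 if $a\in\Gamma$. Thus (G3) gives (a), and also $\mathbb P(a\in\Gamma\mid X)\le e^{-2(1-X)_+/v}$.

The vector $y=q-z-\alpha q$ is orthogonal to $q$, and $\|y\|\le\|q-z\|$. Moreover
$$|1-\langle a,z\rangle|=|(1-\alpha)(1-X)+\alpha+\langle a,y\rangle|\le2|1-X|+|\alpha|+|\langle a,y\rangle|.$$
Since $\langle a,y\rangle$ is independent of $X$, Hölder's inequality with exponents $4/3$ and $4$ yields
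$$\mathbb E\big[\mathbf 1_\Gamma\, e^{|\langle a,y\rangle|/(8v)}\mid X\big]\le e^{-3(1-X)_+/(2v)}\;2^{1/4}e^{\|y\|^2/(32mv^2)}.$$
The density of $X$ at a point $\xi$ is at most
$$(2\pi v)^{-1/2}e^{-1/(2v)}e^{(1-\xi)/v}.\tag{3.1}$$
The terms of the exponent that depend on $\xi$ therefore add up to
$$\frac{1-\xi}v-\frac{3(1-\xi)_+}{2v}+\frac{|1-\xi|}{4v}\le-\frac{|1-\xi|}{4v}.$$
Integration over $\xi$ gives a factor of at most $8v$. Since $8\cdot2^{1/4}/\sqrt{2\pi}<4$, part (b) follows. ∎

### 3.2. Counting the wrong indices

The set $\Gamma$ depends on the columns that fall into it. Nevertheless, these columns obey essentially the same exponential inequality as for a fixed set. The reason is that the path depends only on the selected columns. This principle is known from random sampling in computational geometry [5] and from the theory of stopping sets [23, 12]. We need a version that also records signs.

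**Lemma 3.3.** *Condition on $A_S$. Fix an open set $O$ with $0\in O\subset\{\|q\|^2\le m/3\}$ and a bounded measurable function $\varphi\ge0$ on $\mathbb R^m$. Let $T$ be the minimum of $t_K$ and the first time at which $q(t)\notin O$. For $j\in F(T)$ put $b_j=\operatorname{sign}(p_j(T))\,a_j$. Then for every $\beta\geq0$,*
$$\mathbb P\Big(\sum_{j\in F(T)}\varphi(b_j)\ge4N\int_\Gamma(e^\varphi-1)\,d\gamma+\beta\Big)\le e^{-\beta}.$$

*Proof.* We allow the algorithm to have additional *one-sided* columns $b$, for which steps 2 and 3 use $\langle b,q(t)\rangle$ in place of its absolute value. The columns of $A_S$ and the data $f$ are the same in all runs, and each run is stopped by the rule defining $T$. Lemmas 3.1(b) and 3.2(a) remain valid. Hence in every run
$$\pi_0:=1-\gamma(\Gamma\cup-\Gamma)\ge1-2e^{-3/2}\ge1/2.$$

The stopped run is unchanged if we delete columns outside $S$ that are not selected by time $T$. It is also unchanged if we add columns that do not reach their threshold along $q([0,T])$. Indeed, by induction on $k$, such columns affect neither a time $t_k^*\le T$ nor a set $I_k$ with $t_k\le T$, and these determine the stopped path.

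Consider the run with $k$ ordinary and $l$ one-sided columns besides $A_S$. Let $\chi=1$ if all $k+l$ columns are selected by time $T$, and $\chi=0$ otherwise. We regard $\chi$, $\Gamma$ and $\pi_0$ as functions of these columns. By the previous paragraph, a sublist of a longer list is exactly its set of wrong columns if and only if three conditions hold for the run on the sublist:

- $\chi=1$;
- the remaining ordinary columns avoid $\Gamma\cup-\Gamma$;
- the remaining one-sided columns avoid $\Gamma$.

Put $\psi=e^\varphi-1$ and $d\nu=4N\psi\,d\gamma$. Add to the $N$ ordinary columns an independent Poisson process of one-sided columns with finite intensity measure $\nu$. Exactly one sublist is the set of wrong columns. Summing over sublists with the multivariate Mecke formula [13] gives
$$1=\sum_{k,l}\binom Nk\frac1{l!}\iint\chi\,\pi_0^{N-k}e^{-\nu(\Gamma)}\,d\gamma^k\,d\nu^l.\tag{3.2}$$
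In the original system, expanding the product gives
$$\mathbb E\Big[e^{-\nu(\Gamma)}\prod_{j\in F(T)}(1+\psi(b_j))\Big]=\sum_{k+l\le N}\binom Nk\binom{N-k}l\int\chi\,\pi_0^{N-k-l}e^{-\nu(\Gamma)}\prod_{i=k+1}^{k+l}\psi(b_i)\,d\gamma^{k+l},\tag{3.3}$$
where all $k+l$ columns are ordinary.

Split each integral in (3.3) according to the $2^l$ signs with which the last $l$ columns are selected. As $\gamma$ is symmetric, we may flip these columns so that all the signs are positive. A column selected with positive sign has never reached $-1$, so declaring it one-sided does not change the stopped run. Finally, $\binom{N-k}l\le N^l/l!$ and $\pi_0^{-l}\le2^l$. Thus each term of (3.3) is at most the corresponding term of (3.2). The expectation in (3.3) is therefore at most 1, and Markov's inequality finishes the proof. ∎

### 3.3. Exact recovery

**Theorem 3.4.** *Let $x$ be fixed with $s$ nonzero entries, and let $A$ have independent $N(0,1/m)$ entries. Let $\rho\ge1$ and $\beta>0$, and let $0\le k\le s$ be an integer. Suppose that*
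$$\sqrt m>\rho\sqrt{2(s+k)\Big(\log\frac{4en}{k+1}+\frac\beta{k+1}\Big)}+(2\rho-1)\Big(\sqrt{s+k}+\sqrt{2\log\tbinom nk+2\beta}\Big).$$
*Then, with probability at least $1-3e^{-\beta}$, GISS$^\rho$ applied to $f=Ax$ selects at most $k$ wrong indices and returns $x$ within $s+k$ iterations.*

*Proof.* Define $\tau$ and $\delta$ by
$$\tau^2=2\log\frac{4en}{k+1}+\frac{2\beta}{k+1},\qquad\delta\sqrt m=\sqrt{s+k}+\sqrt{2\log\tbinom nk+2\beta}.$$
The hypothesis reads $(1-(2\rho-1)\delta)\sqrt m>\rho\tau\sqrt{s+k}$. In particular $\delta<1$. By (G1) and a union bound, with probability at least $1-2e^{-\beta}$ all matrices $A_{S\cup J}$ with $|J|\le k$ have their singular values in $[1-\delta,1+\delta]$.

Since $\tau^2\ge3$, Lemma 3.3 applies with $O=\{\|q\|<\sqrt m/\tau\}$ and the constant function $\varphi=1+\beta/(k+1)$. By Lemma 3.2(a),
$$4N(e^\varphi-1)\gamma(\Gamma)\le4ne^{\varphi-\tau^2/2}=k+1.$$
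Hence $|F(T)|\le k$ with probability at least $1-e^{-\beta}$.

On the intersection of these events, Lemma 3.1(c) gives $\|q(T)\|<\sqrt m/\tau$. So the path never leaves $O$, and $T=t_K$. The matrix $A_{S\cup I_K}$ is then injective, whence $u_K=x$, and $K\le|I_K|\le s+k$. ∎

**Conclusion 3.5.** *In the setting of Theorem 3.4, consider the event that GISS$^\rho$ returns $x$ with at most $s/L$ wrong indices.*

*(i) If $\sqrt{m/s}\ge\rho(\sqrt{2L}+C)$, its probability is at least $1-3e^{-s/L}$.*

*(ii) If $\rho$ and $\varepsilon>0$ are fixed, $n/s\to\infty$ and $m\ge(2+\varepsilon)\rho^2s\log(n/s)$, its probability tends to one.*

*Proof.* Take $k=\lfloor s/L\rfloor$. Then $\log\frac{4en}{k+1}\le L+\log4L$ and $\log\binom nk\le(s/L)(L+\log L)\le2s$. Use $\beta=s/L$ for (i) and $\beta=s/L+\sqrt L$ for (ii). ∎

The next example, with $s$ large, shows that for $\rho>1$ the factor $\rho^2$ in (ii) cannot be lowered.

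**Proposition 3.6.** *Fix $\rho>1$, $s\ge2$ and $\kappa$ with $s<\kappa<1+\rho^2(s-1)$. Let the nonzero entries of $x$ equal 1, and let $m=\lfloor2\kappa\log n\rfloor$. Then $|I_2|>m$ with probability tending to one as $n\to\infty$.*

*Proof.* First run the algorithm with the columns of $A_S$ only. Almost surely $I_1$ is a single index. Since $A_S^TA_S\to\mathrm{Id}$ in probability, both $t_1$ and $t_2^*$ tend to 1. Hence $\|q(t_2^*)\|^2\to s$ and $\|q(t_2)\|^2\to\kappa':=1+\rho^2(s-1)$.

This path is independent of the other columns. By Lemma 3.2(a), the conditional probability that one of them reaches $\pm1$ by time $t_2^*$ is at most $n^{1-\kappa/s+o(1)}\to0$. If none does, the full run follows the same path until $t_2$. The number of $j\notin S$ with $|\langle a_j,q(t_2)\rangle|\ge1$ for this path is conditionally binomial with mean $n^{1-\kappa/\kappa'+o(1)}$, which is much larger than $m$. ∎

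## 4. The Phase Transition of GISS

From now on $\rho=1$.

**Theorem 4.1.** *There are absolute constants $C_*,C,c>0$ with the following property. Let $x\in\mathbb R^n$ be fixed with exactly $s\ge1$ nonzero entries, let $A\in\mathbb R^{m\times n}$ have independent $N(0,1/m)$ entries, and let $f=Ax$. Put $L=\log(en/s)$.*

*(a) If $m\ge s(2L-3\log L+C_*)$, then GISS returns $x$ with probability at least $1-Ce^{-cs/L}$.*

*(b) If $m\le s(2L-3\log L-C_*)$, then GISS returns $x$ with probability at most $Ce^{-cs/L}$.*

At this precision we must allow a number of wrong indices proportional to $m$, which is much larger than $s$. Lemma 3.1(c) is then too crude. We will show instead that all wrong indices together increase $\|q\|^2$ by only $O(s^2/m)$.

Let $H$ be the range of $A_S$, and split
$$q(t)=z(t)+w(t),\qquad z(t)\in H,\quad w(t)\perp H.$$
Put $\lambda=m/s$ and $\omega=s/\lambda$. The *main regime* is
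$$L\ge L_0,\qquad L\le\lambda\le3L,\qquad\omega\ge1,\tag{4.1}$$
where $L_0$ is a sufficiently large absolute constant. In this regime, *with high probability* means with probability at least $1-Ce^{-c\omega}$.

We call a set $J\subset S^c$ *small* if $|J|\le\lceil\omega\rceil$. The number of small sets is at most $\exp(2\omega(L+\log\lambda))\le e^{4s}$.

### 4.1. The early part of the flow

This subsection assumes (4.1). The order in which columns are selected depends on $A$, so we need an estimate for QR decompositions that holds for all orderings. Its proof uses the dyadic splitting of a triangular matrix familiar from the Rademacher–Menshov theorem and from [11]. Adapting the splitting to the test vector avoids the usual logarithmic loss.

**Lemma 4.2.** *With high probability the following holds with $\delta=C\lambda^{-1/2}$, for every small $J$ and $\Lambda=S\cup J$. The singular values of $A_\Lambda$ lie in $[1-\delta,1+\delta]$. For every ordering of $\Lambda$, with QR decomposition $A_\Lambda=UR$, and every diagonal matrix $D$ with positive nondecreasing entries,*
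$$\|DRD^{-1}-\mathrm{Id}\|\le\delta.$$

*Proof.* The first claim follows from (G1) and a union bound, as $|\Lambda|\le2s$. It implies $|R_{ii}-1|\le C\lambda^{-1/2}$.

Fix $l\ge1$ and an ordered partition $\Lambda_1,\dots,\Lambda_{2^l}$ of $\Lambda$, with empty parts allowed. Let $P_i$ be the projection onto the span of the columns in the first $i$ parts. Put
$$X_i=\|(P_{2i-1}-P_{2i-2})A_{\Lambda_{2i}}\|,\qquad Y^2=\sum_iX_i^2.$$
For every ordering compatible with the partition, $X_i$ is the norm of the block of $R$ with rows in $\Lambda_{2i-1}$ and columns in $\Lambda_{2i}$. Fix one such ordering. By (G1) and (G2),
$$\mathbb EX_i^2\le3(|\Lambda_{2i-1}|+|\Lambda_{2i}|)/m,$$
and $\sqrt m\,Y$ is a 1-Lipschitz function of independent standard Gaussian variables. Thus $\sqrt m\,Y\le\sqrt{6s}+\sqrt{14sl}$ except with probability $e^{-7sl}$. There are at most $e^{4s}2^{2sl}\le e^{6sl}$ choices of $J$ and the partition. So with high probability $Y^2\le Cl/\lambda$ for all $l$ and all choices.

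Now fix an ordering, a matrix $D$, and a unit vector $y$. By density we may assume that no entry of $y$ vanishes. The numbers $\kappa_j=\sum_{i\le j}y_i^2$ are then strictly increasing in $(0,1]$. At level $l$ use the partition
$$\Lambda_i=\{j:(i-1)2^{-l}<\kappa_j\le i2^{-l}\},$$
and let $R^{(l)}$ consist of the blocks $\Lambda_{2i-1}\times\Lambda_{2i}$ of $R$. Every position above the diagonal belongs to exactly one level.

Conjugation by $D$ does not increase the norm of such a block, because the entries of $D$ on its rows are at most those on its columns. If $\Lambda_{2i-1}\ne\emptyset$, then $\|y_{\Lambda_{2i}}\|^2\le2^{1-l}$. Therefore
$$\|DR^{(l)}D^{-1}y\|^2\le2^{1-l}Y^2\le Cl2^{-l}/\lambda.$$
Summing the square roots over $l$ proves the lemma. ∎

On the event of Lemma 4.2 we have $\|A_J^TA_S\|\le C\lambda^{-1/2}$ for small $J$. Consequently, for all $y\in H$,
$$\|A_J^Ty\|\le C\lambda^{-1/2}\|y\|\quad\text{for every small }J,\tag{4.2}$$
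$$\{j\notin S:|\langle a_j,y\rangle|>C\|y\|/\sqrt s\}\quad\text{is small}.\tag{4.3}$$
Indeed, $\lceil\omega\rceil$ indices from the set in (4.3) would violate (4.2).

For $p\in[-1,1]^S$ we measure the sign errors by $V(p)=\big(\sum_{i\in S}(-\sigma_ip_i)_+^2\big)^{1/2}$.

**Lemma 4.3.** *With high probability the following holds for all $z\in H$ such that $p=A_S^Tz$ lies in $[-1,1]^S$.*

*(a) We have $\|z\|^2+\frac14\|\sigma-p\|^2\le s+2V(p)^2+C\omega$.*

*(b) If $\|\sigma-p\|^2\le s\lambda^{-2/3}$, then $\|z\|^2\le s+C_1\omega$. If in addition $p\in\{\pm1\}^S$, then $\|z\|^2\ge s-C_1\omega$. Here $C_1$ is an absolute constant.*

*Proof.* Put $E=(A_S^TA_S)^{-1}-\mathrm{Id}$, $h=E\sigma$ and $d=\sigma-p$. Then
$$\|z\|^2=\|p\|^2+\langle\sigma,h\rangle-2\langle d,h\rangle+\langle d,Ed\rangle.\tag{4.4}$$
Lemma 4.2 gives $\|E\|\le C\lambda^{-1/2}$, so $\|h\|^2\le C\omega$. By (G2), $s+\langle\sigma,h\rangle$ has the law of $sm/\chi^2_{m-s+1}$. The denominator is within $2s$ of $m$ except with probability $2e^{-cs^2/m}$. Hence $|\langle\sigma,h\rangle|\le C\omega$ with high probability.

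Let $j_0=s\lambda^{-2/3}$. We claim that with high probability
$$\sum_{i\in J}|h_i|\le C\omega\qquad\text{for all }J\subset S\text{ with }|J|\le j_0.\tag{4.5}$$
The component of $h$ along $\sigma$ contributes at most $|\langle\sigma,h\rangle|$. By rotation invariance, the direction $\hat h$ of the other component is uniform on the unit sphere of $\sigma^\perp$. At most $(2es/j_0)^{j_0}\le\lambda^{j_0}$ vectors $y\in\{0,\pm1\}^S$ have at most $j_0$ nonzero entries. By the spherical cap bound, all of them satisfy $\langle\hat h,y\rangle\le Cj_0\sqrt{(\log\lambda)/s}$, except with probability $\lambda^{-j_0}\le e^{-\omega}$. Multiplying by $\|h\|$ gives at most $Cs\lambda^{-7/6}\sqrt{\log\lambda}\le C\omega$. This proves (4.5).

For (a), the inequality $y^2+\frac12(1-y)^2\le1+2(-y)_+^2$ on $[-1,1]$ gives
$$\|p\|^2\le s-\tfrac12\|d\|^2+2V(p)^2.$$
Insert this in (4.4), together with $2|\langle d,h\rangle|\le\frac18\|d\|^2+8\|h\|^2$ and $\|E\|\le\frac18$.

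For (b), note that $|\langle d,Ed\rangle|\le C\omega$. If $|d_i|\le1$, then $p_i^2\le1-d_i^2$, so $p_i^2-2d_ih_i\le1+h_i^2$. At most $j_0$ indices have $|d_i|>1$, and for these $p_i^2-2d_ih_i\le1+4|h_i|$. Now (4.4) and (4.5) give the upper bound. If $p$ is a sign vector, then $\|p\|^2=s$ and (4.5) gives $|\langle d,h\rangle|\le C\omega$. This proves the lower bound. ∎

Let $T_1$ be the minimum of $t_K$ and the first time at which $\|q(t)\|^2$ equals
$$B_1=\frac m{\theta+\lambda^{1/4}}.$$

**Lemma 4.4.** *There is an absolute constant $C_2$ such that, with high probability, for all $t\le T_1$,*
$$V(p_S(t))^2\le C_2\omega,\qquad\|w(t)\|^2\le C_2\omega,\qquad\|q(t)\|^2+\tfrac14\|\sigma-p_S(t)\|^2\le s+C_2\omega.$$

*Proof.* Use Lemma 3.3 with $O=\{\|q\|^2<B_1\}$, $\varphi=1$ and $\beta=\omega/2$. By Lemma 3.2(a) and (2.1), with high probability
$$|F(T_1)|\le7sL^{3/2}e^{-\lambda^{1/4}/2}+\omega/2\le\omega.$$
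Fix $0<t\le T_1$. Then $F=F(t)$ is small, and Lemmas 4.2 and 3.1(c) give $\|q(t)\|\le2\sqrt s$.

By (2.3), $w(t)$ lies in the range of $P_{H^\perp}A_F$. The smallest singular value of this matrix is at least that of $A_{S\cup F}$, hence at least $1/2$. With (4.2) we obtain
$$\|w(t)\|\le2\|A_F^Tw(t)\|=2\|p_F(t)-A_F^Tz(t)\|\le C\sqrt\omega.$$

For $j\in\Lambda=S\cup F$, let $\tau_j$ be the time at which $j$ is selected, or $t$ if $j$ is not selected by then. Order $\Lambda$ by increasing $\tau_j$, write $A_\Lambda=UR$, and put $D=\operatorname{diag}(\tau_j)$. At almost every time $t'<t$ the velocity of $q$ is the residual
$$\sum_{j:\,\tau_j>t'}(Rx_\Lambda)_j\,U_j,$$
where $U_j$ are the columns of $U$. Integration gives $q(t)=UDRx_\Lambda$. With $\zeta=Dx_\Lambda$ this becomes
$$q(t)=U(DRD^{-1})\zeta,\qquad p_\Lambda(t)=R^T(DRD^{-1})\zeta.$$
Lemma 4.2 now yields $\|\zeta\|\le4\sqrt s$ and $\|p_\Lambda(t)-\zeta\|\le3\delta\|\zeta\|\le C\sqrt\omega$. Since $\sigma_i\zeta_i>0$ on $S$, we get $V(p_S(t))\le C\sqrt\omega$. The third inequality follows from the first two and Lemma 4.3(a). ∎

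### 4.2. Recovery above the threshold

*Proof of Theorem 4.1(a).* We have $\lambda\ge\theta+C_*$. If $s<3L$, the assertion is trivial for a suitable $C$. Conclusion 3.5(i) covers the case $L\ge L_0$, $\lambda>3L$. It also covers $L<L_0$ once $C_*$ is large in terms of $L_0$. Since $\theta\ge L$ for large $L$, we may assume (4.1) and the events of Section 4.1.

Let $W>C_2$ be an absolute constant, to be chosen in Step 6. We write $C_W$ for constants depending only on $W$, and take $L_0$ and $C_*$ large in terms of $W$. Constants written $C$ do not depend on $W$. Set
$$B=s+(C_1+W+1)\omega\le2s,\qquad O=\{q:\|q\|^2<B,\ \|P_{H^\perp}q\|^2<W\omega\}.$$
Let $T$ and $b_j$ be as in Lemma 3.3. Write $q,z,w,F$ for the values at time $T$. We will show that $q\in O$ with high probability.

*Step 1: The number of wrong indices.* Since $m/B\ge\lambda-C_W$, identity (2.1) gives
$$\mu:=N\sqrt{B/m}\;e^{-m/(2B)}\le C_We^{-C_*/2}\,m.\tag{4.6}$$
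So $\mu/m$ is as small as we like. Lemma 3.3 with $\varphi=1$ and Lemma 3.2(a) show that, with high probability,
$$|F|\le7\mu+m/200\le m/100.\tag{4.7}$$

In Steps 2 to 4 we draw consequences from $q\notin O$. We do not condition on this event. Lemma 3.3 is always applied to functions that depend only on $A_S$, and its integrals are then estimated on the event $q\notin O$.

*Step 2: The exit point.* Lemma 4.4 shows that $q(t)\in O$ for $t\le T_1$. Hence $T>T_1$, and $\|q(T_1)\|^2=B_1\ge s-s\lambda^{-3/4}$. By Lemmas 4.4 and 3.1(a),
$$\|\sigma-p_S(T)\|^2\le C(B-B_1)\le s\lambda^{-2/3}.$$
Lemma 4.3(b) gives $\|q\|^2\le s+C_1\omega+W\omega<B$. As $q$ lies on the boundary of $O$, it follows that
$$\|w\|^2=W\omega.\tag{4.8}$$
Define $z_0\in H$ by $A_S^Tz_0=\sigma$. We also have
$$\|z-z_0\|\le\|q-z_0\|\le3\sqrt s\,\lambda^{-1/3},\qquad\frac1{2\lambda}\le v:=\frac{\|q\|^2}m\le\frac Bm\le\frac2\lambda.\tag{4.9}$$

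*Step 3: Most wrong columns are nearly active at $z_0$.* Let $Z=\{a:|1-\langle a,z_0\rangle|>\lambda^{-1/4}\}$. Apply Lemma 3.2(b) at the point $z_0$, where $|\alpha|\le C\lambda^{-1/3}$ by (4.9). Markov's inequality and $\mu\le m=\lambda^2\omega$ give
$$N\gamma(\Gamma\cap Z)\le4\mu\exp\big(C\lambda^{2/3}-\lambda^{3/4}/16\big)\le\omega/14.$$
By Lemma 3.3 with $\varphi=\mathbf 1_Z$ and $\beta=\omega/2$, the set $\{j\in F:b_j\in Z\}$ is small, outside an event of probability $e^{-\omega/2}$.

*Step 4: A bound for $A_F^Tw$.* Choose a $(\sqrt s/\lambda)$-net $\mathcal N$ inside the ball $\{y\in H:\|y\|^2\le B\}$, depending only on $A_S$, with $|\mathcal N|\le(5\lambda)^s$. Let $M=2\lambda^{3/4}$. For each $z'\in\mathcal N$ define
$$\xi(a)=\lambda|1-\langle a,z'\rangle|,\qquad\varphi=\frac{\xi^2}{32M}\mathbf 1_{\{\xi\le M\}}.$$
Then $\varphi\le\xi/32$, so $e^\varphi-1\le\varphi e^\varphi\le CM^{-1}e^{\xi/16}$. Apply Lemma 3.3 with $\beta=s\log5\lambda+\omega$. With high probability, for all $z'\in\mathcal N$,
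$$\sum_{j\in F:\ \xi(b_j)\le M}\xi(b_j)^2\le CN\int_\Gamma e^{\xi/16}d\gamma+Cs\lambda^{3/4}\log\lambda.$$

Now take $z'\in\mathcal N$ with $\|z-z'\|\le\sqrt s/\lambda$. Since $q-z'=w+(z-z')$, equation (4.8) shows that both $|\langle q-z',q\rangle|$ and $\|q-z'\|^2$ are at most $C_W\omega$. Lemma 3.2(b) and (4.9) give $N\int_\Gamma e^{\xi/16}d\gamma\le C_W\mu$. By (4.6), the sum above is at most $m/100$.

Let $F'$ consist of those $j\in F$ for which
$$b_j\notin Z,\qquad|\langle a_j,z-z_0\rangle|\le C\lambda^{-1/3},\qquad|\langle a_j,z-z'\rangle|\le C/\lambda.$$
By Step 3 and (4.3), $F\setminus F'$ is a union of three small sets. On $F'$ we have $\xi(b_j)\le\lambda^{3/4}+C\lambda^{2/3}+C\le M$. Therefore
$$\sum_{j\in F'}\xi(b_j)^2\le m/100.\tag{4.10}$$

Since $\langle b_j,q\rangle=1$, we have $\langle b_j,w\rangle=1-\langle b_j,z\rangle$. On $F'$ this is at most $(\xi(b_j)+C)/\lambda$ in absolute value. By (4.7) and (4.10), $F'$ contributes at most $Cm/\lambda^2=C\omega$ to $\|A_F^Tw\|^2$. By (4.2), $F\setminus F'$ contributes at most $6\lceil\omega\rceil+C\|z\|^2/\lambda\le C\omega$. Thus
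$$\|A_F^Tw\|^2\le C_3\,\omega,\tag{4.11}$$
where $C_3$ does not depend on $W$.

*Step 5: The wrong columns are well conditioned modulo $H$.* A union bound over all sets of size $m/100$ would be too expensive. We use instead that $F$ is almost determined by the components of the columns in $H$.

For $z'\in\mathcal N$ and $j\notin S$ put $\eta_j=\lambda(1-|\langle a_j,z'\rangle|)_+$. Call $J\subset S^c$ *admissible* if $|J|\le m/100$ and $J$ is the union of three small sets and a set $J'$ with $\sum_{j\in J'}\eta_j\le m/100$ for some $z'\in\mathcal N$. For $j\in F$ we have $\eta_j\le\xi(b_j)$. So (4.7), (4.10) and the Cauchy–Schwarz inequality show that $F$ is admissible in the situation of Step 4.

For fixed $z'$, the number of such sets $J'$ is at most $e^{m/50}\prod_{j\notin S}(1+e^{-2\eta_j})$. Condition on $A_S$. The mean of $e^{-2\eta_j}$ increases with the variance of $\langle a_j,z'\rangle$, which is at most $\bar v=B/m$. Using $\lambda\ge1/\bar v$ and (3.1), we find
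$$\mathbb Ee^{-2\eta_j}\le2(2\pi\bar v)^{-1/2}e^{-1/(2\bar v)}\int_{\mathbb R}e^{-|1-y|/\bar v}dy\le2\mu/N.$$
The expected number of admissible sets is therefore at most
$$(5\lambda)^se^{12s}e^{m/50+2\mu}\le e^{m/25}.$$

Admissibility depends only on $A_S$ and the vectors $P_Ha_j$. Given these, the vectors $P_{H^\perp}a_j$ are independent Gaussian vectors in a space of dimension $m-s$. For a fixed nonempty $J$ with $|J|\le m/100$, (G1) gives
$$\mathbb P\big(s_{\min}(P_{H^\perp}A_J)<1/2\big)\le e^{-m/18},$$
because $\sqrt{m-s}-\sqrt m/10-\sqrt m/2\ge\sqrt m/3$. Hence with high probability $s_{\min}(P_{H^\perp}A_J)\ge1/2$ for every nonempty admissible $J$.

*Step 6: The path does not exit.* Suppose that all the high probability events above occur and that $q\notin O$. By (2.3), $w$ lies in the range of $P_{H^\perp}A_F$. Then (4.8), Step 5 and (4.11) give
$$W\omega=\|w\|^2\le4\|A_F^Tw\|^2\le4C_3\omega.$$
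This is impossible if we choose $W>\max(C_2,4C_3)$.

Thus $T=t_K$ with high probability, and (4.7) gives $|S\cup I_K|\le s+m/100\le m$. Almost surely every set of at most $m$ columns is linearly independent, so $u_K=x$. Finally $\omega\ge s/(3L)$, which gives the stated probability. ∎

### 4.3. Failure below the threshold

The path of GISS stays in the polytope
$$\mathcal P=\{q:|\langle a_j,q\rangle|\le1\text{ for all }j\notin S\}.$$
We show that below the threshold this polytope is too small to contain the endpoint of a successful run.

**Lemma 4.5.** *There is an absolute constant $C_4$ with the following property. If $L\ge L_0$ and $m\le s\theta$, then with probability at least $1-Ce^{-cs}$ every $q\in\mathcal P$ satisfies*
$$\|q\|^2<\frac m{\theta-4\log\theta},\qquad\|P_Hq\|^2<\frac m{\theta-C_4}.$$

*Proof.* Condition on $A_S$, and let $B_2=m/(\theta-4\log\theta)$. As $\mathcal P$ is convex and contains 0, it suffices to show that $\mathcal P$ misses the compact set
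$$\mathcal Q=\{\|q\|^2=B_2\}\cup\{\|q\|^2\le B_2,\ \|P_Hq\|^2\ge m/(\theta-C_4)\}.$$
Apply (G4) with $G=\sqrt m\,A_{S^c}^T$ and $\psi(y)=-\sqrt m\|y\|_1$. If $\mathcal P$ meets $\mathcal Q$, the event on the left of (G4) occurs.

For $q\in\mathcal Q$ write $\tau^2=m/\|q\|^2=\theta-\Delta$, where $C_4\le\Delta\le4\log\theta$. On the right of (G4), choose $y$ proportional to $\operatorname{sign}(g)(|g|-\tau)_+$. It then suffices to prove that, with the stated probability,
$$\|(|g|-\tau)_+\|>|\langle h,q\rangle|/\|q\|\qquad\text{for all }q\in\mathcal Q.\tag{4.12}$$

For each integer $0\le i\le4\log\theta$, the number of $j$ with $g_j^2\ge\theta-i$ is binomial. By (2.1), its mean is at least
$$cN\theta^{-1/2}e^{-(\theta-i)/2}\ge cs\theta e^{i/2}.$$
Except with probability $Ce^{-cs}$, all these counts are at least half their means. Take $i=\lfloor\Delta\rfloor-1$. Each counted index satisfies $|g_j|-\tau\ge1/(2\sqrt\theta)$. So the left side of (4.12) is at least $c\sqrt s\,e^{\Delta/4}$.

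Except with probability $2e^{-s/2}$, we have $\|P_Hh\|\le2\sqrt s$ and $\|h\|\le2\sqrt{s\theta}$. The right side of (4.12) is then at most
$$2\sqrt s\,\big(1+\sqrt\theta\,\|P_{H^\perp}q\|/\|q\|\big).$$
On the first part of $\mathcal Q$ we have $\sqrt\theta=e^{\Delta/8}$. On the second part $\|P_Hq\|^2\ge m/\theta$, so $\|P_{H^\perp}q\|^2/\|q\|^2\le\Delta/\theta$. In both cases the right side is at most $C\sqrt s\,e^{\Delta/8}$. Hence (4.12) holds when $C_4$ is large enough. ∎

*Proof of Theorem 4.1(b).* We have $0<\lambda\le\theta-C_*$, so $L\ge L_0$ when $C_*$ is large. As before we may assume $s\ge3L$. We work on the event of Lemma 4.5 and on the event $\|A_S\|\le1+2\lambda^{-1/2}$, which fails with probability at most $e^{-s/2}$.

Suppose that GISS returns $x$. Then $S\subset I_K$, so $p=p_S(t_K)$ is a sign vector. Write $z=z(t_K)$. Since $q(t_K)\in\mathcal P$, Lemma 4.5 gives
$$m/\|z\|^2>\theta-C_4.\tag{4.13}$$

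If $\lambda<L$, then $s=\|p\|^2\le\|A_S\|^2\|z\|^2$ implies $m/\|z\|^2\le(\sqrt L+2)^2$. This contradicts (4.13).

Otherwise (4.1) holds, and we may also assume the events of Section 4.1. Either $T_1=t_K$, or Lemmas 3.1(a) and 4.5 give
$$\|q(t_K)-q(T_1)\|^2\le\frac m{\theta-4\log\theta}-\frac m{\theta+\lambda^{1/4}}\le Cs\lambda^{-3/4}.$$
The function $V$ is 1-Lipschitz, so in both cases Lemma 4.4 yields $V(p)^2\le Cs\lambda^{-3/4}$. As $p$ is a sign vector,
$$\|\sigma-p\|^2=4V(p)^2\le s\lambda^{-2/3}.$$
Lemma 4.3(b) now gives $\|z\|^2\ge s(1-C_1/\lambda)$. Therefore
$$m/\|z\|^2\le\lambda+2C_1\le\theta-C_*+2C_1.$$
This contradicts (4.13) when $C_*\ge C_4+2C_1$. Hence recovery can occur only on the exceptional events, whose total probability is at most $Ce^{-cs/L}$. ∎

## 5. Conclusions

For a fixed sparse vector and noiseless Gaussian measurements, we have replaced the requirement $m\gtrsim s^2$ implicit in the exact recovery condition by matching upper and lower bounds. When $s/L$ is large, the transition of GISS occurs at
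$$m=s(2L-3\log L)+O(s)=m_{\ell^1}+O(s),$$
whatever the magnitudes of the nonzero entries. In this setting, removing the sign constraints from the inverse scale space flow costs at most $O(s)$ measurements. This gives a rigorous counterpart to the agreement with $\ell^1$ minimization observed in [15]. For GISS$^\rho$ with $n/s\to\infty$, a factor $\rho^2$ in the number of measurements suffices for recovery with few wrong indices, and it is needed in the worst case.

We have not computed $C_*$, so Theorem 4.1 is most informative when $n/s$ is large. It does not identify the exact transition curve of GISS for a fixed ratio $s/n$. Finding that curve, and extending the results to noisy data and structured matrices, remain open problems.

## References

1. D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, *Living on the edge: phase transitions in convex programs with random data*, Inf. Inference **3** (2014), 224–294.
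2. M. Bayati and A. Montanari, *The dynamics of message passing on dense graphs, with applications to compressed sensing*, IEEE Trans. Inform. Theory **57** (2011), 764–785.
3. J. D. Blanchard, C. Cartis, J. Tanner, and A. Thompson, *Phase transitions for greedy sparse approximation algorithms*, Appl. Comput. Harmon. Anal. **30** (2011), 188–203.
4. M. Burger, M. Moeller, M. Benning, and S. Osher, *An adaptive inverse scale space method for compressed sensing*, Math. Comp. **82** (2013), 269–299.
5. K. L. Clarkson and P. W. Shor, *Applications of random sampling in computational geometry, II*, Discrete Comput. Geom. **4** (1989), 387–421.
6. D. L. Donoho, A. Maleki, and A. Montanari, *Message-passing algorithms for compressed sensing*, Proc. Natl. Acad. Sci. USA **106** (2009), 18914–18919.
7. D. L. Donoho and J. Tanner, *Counting faces of randomly projected polytopes when the projection radically lowers dimension*, J. Amer. Math. Soc. **22** (2009), 1–53.
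8. A. K. Fletcher and S. Rangan, *Orthogonal matching pursuit: a Brownian motion analysis*, arXiv:1105.5853.
9. S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.
10. Y. Gordon, *On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$*, Lecture Notes in Math. 1317, Springer, 1988, 84–106.
11. S. Kwapień and A. Pełczyński, *The main triangle projection in matrix spaces and its applications*, Studia Math. **34** (1970), 43–68.
12. G. Last and I. Molchanov, *Poisson hulls*, arXiv:2212.02150.
13. G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.
14. D. Lv and X. Zhang, *A greedy algorithm for sparse precision matrix approximation*, arXiv:1907.00723.
15. M. Moeller and X. Zhang, *Fast sparse reconstruction: greedy inverse scale space flows*, Math. Comp. **85** (2016), 179–208.
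16. R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, 1982.
17. S. Osher, F. Ruan, J. Xiong, Y. Yao, and W. Yin, *Sparse recovery via differential inclusions*, Appl. Comput. Harmon. Anal. **41** (2016), 436–469.
18. C. Thrampoulidis, S. Oymak, and B. Hassibi, *The Gaussian min-max theorem in the presence of convexity*, arXiv:1408.4837.
19. J. A. Tropp, *Greed is good: algorithmic results for sparse approximation*, IEEE Trans. Inform. Theory **50** (2004), 2231–2242.
20. J. A. Tropp and A. C. Gilbert, *Signal recovery from random measurements via orthogonal matching pursuit*, IEEE Trans. Inform. Theory **53** (2007), 4655–4666.
21. J. Wang and B. Shim, *Exact recovery of sparse signals using orthogonal matching pursuit: how many iterations do we need?*, arXiv:1211.4293.
22. T. Zhang, *Sparse recovery with orthogonal matching pursuit under RIP*, IEEE Trans. Inform. Theory **57** (2011), 6215–6221.
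23. S. Zuyev, *Stopping sets: gamma-type results and hitting properties*, Adv. in Appl. Probab. **31** (1999), 355–366.
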